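# A SHORT PROOF OF THE MINIMAX LIMITS OF ADAPTIVE AVERAGING AND BATCHING IN SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An SGD run can choose its batch sizes as it proceeds and its averaging weights at the end. Shen & Li (2026) proved that, on convex quadratics with additive IID noise, this freedom gives the same worst-case guarantee as a plan drawn at random before training. We ask how little is needed to prove this equality. Their proof combines Sion's minimax theorem over spectral measures, a Carathéodory reduction, and a concentration event for Gaussian Gram matrices. We replace all three by one induction. The hard instance is built block by block, and each block is a bad instance for the plan distribution defined by an exponential potential. The proof uses only independence, Jensen's inequality and a finite grid, with one fair coin per block and sample. It gives both of their minimax theorems for all positive learning rates and all noise budgets. We also shorten the proof of their additional-risk law for inverse-root rates, and give a strict gain from randomization that can be checked by hand.

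## 1 INTRODUCTION

Once its learning rates are prescribed, SGD leaves two decisions open: how many samples to spend on each update, and how to average the checkpoints. Both can depend on the observed run. On a particular instance this helps, because the weights can cancel noise that has already been seen.

Shen & Li (2026) showed that the advantage disappears in the worst case over convex quadratics of all finite dimensions. With fixed batches, the best fixed weights are minimax optimal. With adaptive batches, feedback has the same minimax value as randomization before training. These two equalities are their main result.

The difficult direction is the lower bound, which needs one instance that is hard even for plans chosen after the noise is revealed. Shen & Li build it in three stages. Minimax duality gives spectral measures that are hard for every fixed plan. Carathéodory's theorem makes them finitely supported while preserving a family of matrix moments. Gaussian replication and a uniform Gram-matrix event then pass from fixed plans to adaptive ones.

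We start from the definition of the randomized value, which already supplies a bad instance for every distribution on plans. We use it repeatedly, each time favoring the plans that do well on the instances chosen so far. Placing these instances in orthogonal blocks gives the hard instance. The potential that selects the blocks also bounds the loss of the best plan in hindsight, so adaptivity needs no separate argument.

The paper contains three proofs:

- **Both minimax equalities from one potential.** Section 3.3 proves Theorems 1 and 2 of Shen & Li at full strength. It invokes no minimax theorem, support reduction or concentration inequality. Its only input is the second-moment calculation in Lemma 1.
- **A shorter proof of the additional-risk law.** One block estimate gives both terms of the lower bound in their Theorem 3. One pointwise estimate gives the noise upper bound (Section 4).
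- **A randomization gain without numerical certificates.** A two-step example separates randomized from deterministic plans (Section 3.4).

### 1.1 Related work

Shen & Li (2026) give the only earlier proof of these theorems that we know. The model, the three theorem statements and the fixed-plan risk formula are theirs. So is the idea of spreading a fixed noise budget over many independent coordinates. They replicate an adversary obtained from duality, whereas we choose different blocks greedily and never construct that adversary.

Our potential is a form of multiplicative weights (Littlestone & Warmuth, 1994). Freund & Schapire (1996) used this method to prove von Neumann's minimax theorem, and our induction follows theirs with an expectation placed inside each weight. Young (1995) showed that a potential can replace the two stages of solving a linear program and rounding it randomly. We make the same kind of saving. Bounding an expected minimum by a sum of exponential moments is the standard proof of maximal inequalities (see Cesa-Bianchi & Lugosi, 2006). Our contribution is to apply these devices to direct sums of SGD instances.

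Mikkelsen (2015) proves a related principle for online computation: on repeatable problems, a small amount of advice about the future does no better than randomization. Grimmer & Shen (2026) use orthogonal sign noise in exact last-iterate lower bounds for smooth convex SGD. Their noise direction changes with the update, which the IID model here does not allow.

## 2 SETTING AND SCOPE

**Instances.** Fix $T\ge1$, $L>0$, $D,\sigma\ge0$ and rates $\gamma_0,\dots,\gamma_{T-1}>0$. An instance $Q$ consists of an objective $F(x)=\frac12x^\top Hx$ in some finite dimension, a law for $x_0$, and a law for a centered noise vector $\xi$ with covariance $\Sigma$. The class $\mathcal Q$ requires

$$0\preceq H\preceq LI,\qquad \mathbb E\|x_0\|^2\le D^2,\qquad \operatorname{tr}\Sigma\le\sigma^2 .$$

For $\bar\Delta\in[0,\infty]$, the subclass $\mathcal Q_\Delta$ also requires

$$\Sigma\ker H=\{0\},\qquad \tfrac12\operatorname{tr}(H^\dagger\Sigma)\le\bar\Delta. \tag{1}$$

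We fix either class. Every supremum over $Q$ ranges over that class, in all finite dimensions.

**Plans and losses.** Let $\Delta_T$ be the simplex of weights $(w_0,\dots,w_T)$. Let $\mathcal B$ be a finite nonempty set of allocations $B=(B_0,\dots,B_{T-1})$ with positive integer entries. A *plan* is a pair $p=(w,B)$ in $\mathcal P=\Delta_T\times\mathcal B$.

Draw an IID stream of copies of $\xi$, independent of $x_0$. An allocation cuts the stream into consecutive batches of sizes $B_j$, with means $\bar\xi_j$. Define

$$x_{j+1}=x_j-\gamma_j(Hx_j+\bar\xi_j),\qquad \ell_Q(p)=F\Big(\sum_{t=0}^Tw_tx_t\Big),\qquad R_Q(p)=\mathbb E\,\ell_Q(p). \tag{2}$$

The initialization and the stream thus determine the losses of all plans at once.

**Policies and values.** A *predictable policy* chooses each batch size before reading that batch and chooses its weights after the run. It may use independent randomness, and its allocation must lie in $\mathcal B$ on every run. Write $\hat p$ for the plan it ends up using, and $\pi$ for a probability distribution on $\mathcal P$. The deterministic, randomized, predictable and oracle values are

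$$V^{\rm det}=\inf_p\sup_QR_Q(p),\qquad V^{\rm mix}=\inf_\pi\sup_Q\int R_Q\,d\pi,$$

$$V^{\rm pred}=\inf_{\text{policies}}\sup_Q\mathbb E\,\ell_Q(\hat p),\qquad V^{\rm or}=\sup_Q\mathbb E\min_{p\in\mathcal P}\ell_Q(p).$$

The last minimum exists and is measurable because the loss is continuous in $w$. No policy beats that minimum, and a randomized plan is a policy. Hence

$$V^{\rm or}\le V^{\rm pred}\le V^{\rm mix}\le V^{\rm det}. \tag{3}$$

## 3 EXACT MINIMAX VALUES

### 3.1 Fixed plans and coin instances

Put $P_{s,t}(\lambda)=\prod_{k=s}^{t-1}(1-\lambda\gamma_k)$, with $P_{t,t}=1$, and define

$$a_\lambda(w)=\sum_tw_tP_{0,t}(\lambda),\qquad b_{\lambda,j}(w)=\gamma_j\sum_{t>j}w_tP_{j+1,t}(\lambda),$$

$$\varphi_\lambda(w)=\frac\lambda2a_\lambda(w)^2,\qquad \psi_\lambda(w,B)=\frac\lambda2\sum_{j<T}\frac{b_{\lambda,j}(w)^2}{B_j}.$$

A *coin instance* has a deterministic $x_0$, and its noise is a fixed vector times a fair sign. In particular, $\|x_0\|\le D$ and $\|\xi\|\le\sigma$ surely.

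**Lemma 1** (Fixed-plan risk)**.** *Let $(e_i)$ be an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_i$. Put $d_i=\mathbb E\langle x_0,e_i\rangle^2$ and $s_i=\mathbb E\langle\xi,e_i\rangle^2$. Then*

$$R_Q(w,B)=\sum_i\big[d_i\varphi_{\lambda_i}(w)+s_i\psi_{\lambda_i}(w,B)\big]. \tag{4}$$

*Use (4) to define $R_Q$ for all real $B_j>0$.*

*(a) Every instance has the same risk function as some coin instance in the class.*

*(b) $R_Q$ is continuous and jointly convex in $(w,B)$.*

*(c) The class risk is*

$$\mathfrak R(w,B):=\sup_QR_Q(w,B)=\underbrace{D^2\max_{0\le\lambda\le L}\varphi_\lambda(w)}_{\text{initialization}}+\underbrace{\mathcal N(w,B)}_{\text{noise}}. \tag{5}$$

*For $\mathcal Q$, and for $\bar\Delta=\infty$, the noise term is $\sigma^2\max_{0\le\lambda\le L}\psi_\lambda(w,B)$. For finite $\bar\Delta$ it is*

$$\mathcal N(w,B)=\sup\Big\{\int2\lambda\,\psi_\lambda(w,B)\,d\nu:\ \nu\ge0\text{ on }[0,L],\ \int d\nu\le\bar\Delta,\ \int2\lambda\,d\nu\le\sigma^2\Big\}. \tag{6}$$

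The calculation is in Appendix A. In Theorems 1 and 2, part (c) serves only to identify $\mathfrak R$ with the explicit formulas of Shen & Li.

### 3.2 Adaptive averaging and adaptive batching

**Theorem 1** (Adaptive averaging; Shen & Li, 2026, Theorem 1)**.** *Let $\mathcal B=\{B\}$. For either class and every $\gamma\in(0,\infty)^T$,*

$$\boxed{V^{\rm or}=V^{\rm pred}=\min_{w\in\Delta_T}\mathfrak R(w,B).} \tag{7}$$

*In particular, some fixed weight vector is minimax optimal.*

Their Theorem 1 is the case of $\mathcal Q$ with $B=(1,\dots,1)$. The other cases are the fixed-batch identities in their Propositions C.1 and C.2.

For adaptive batching, fix integers $q>1$ and $C\ge q$. The real allocations and the relaxed value are

$$\mathcal B_C=\Big\{B\in[1,C]^T:\sum_jB_j=qT\Big\},\qquad V^{\rm rel}=\min_{\Delta_T\times\mathcal B_C}\mathfrak R .$$

**Theorem 2** (Adaptive averaging and batching; Shen & Li, 2026, Theorem 2)**.** *Let $\mathcal B=\mathcal B_C\cap\mathbb Z^T$. Over $\mathcal Q_\Delta$, for every $\bar\Delta\in[0,\infty]$ and every $\gamma\in(0,\infty)^T$,*

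$$\boxed{V^{\rm rel}\le V^{\rm or}=V^{\rm pred}=V^{\rm mix}\le V^{\rm det}.} \tag{8}$$

### 3.3 Why one potential controls every plan

Both theorems follow from one inequality.

**Proposition 1** (Hindsight is no better than randomization)**.** *For either class and every finite nonempty $\mathcal B$, we have $V^{\rm mix}\le V^{\rm or}$.*

*Proof.* Fix $v<V^{\rm mix}$ and $\varepsilon>0$.

**1. Stacking instances averages their losses.** Take independent copies of instances $Q_1,\dots,Q_n$ in the class, and set

$$H=\operatorname{diag}(H^1,\dots,H^n),\qquad x_0=\frac{(x_0^1,\dots,x_0^n)}{\sqrt n},\qquad \xi=\frac{(\xi^1,\dots,\xi^n)}{\sqrt n},$$

where superscripts label the blocks. The covariance is block diagonal. Each of $\mathbb E\|x_0\|^2$, $\operatorname{tr}\Sigma$ and $\operatorname{tr}(H^\dagger\Sigma)$ is the average of its values on the $Q_k$, and the curvature and kernel conditions hold blockwise. The stacked instance therefore belongs to the class. Under every plan its blocks evolve separately, so its loss is $\frac1n\sum_k\ell_{Q_k}(p)$. By the definition of $V^{\rm or}$,

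$$\mathbb E\min_{p\in\mathcal P}\sum_{k=1}^n\ell_{Q_k}(p)\le nV^{\rm or}. \tag{9}$$

**2. Finitely many plans suffice.** On a coin instance, $\|x_{j+1}\|\le(1+L\gamma_j)\|x_j\|+\gamma_j\sigma$. All iterates thus have norm at most some $r$ that depends only on $L,D,\sigma,\gamma$. With $M=Lr^2$,

$$0\le\ell_Q(w,B)\le M,\qquad |\ell_Q(w,B)-\ell_Q(w',B)|\le M\|w-w'\|_1 .$$

Let $S\subset\mathcal P$ be the product of $\mathcal B$ with a finite grid in $\Delta_T$, fine enough that rounding $w$ to the grid changes any such loss by at most $\varepsilon$. For every $n$ and all coin instances $Q_1,\dots,Q_n$, inequality (9) gives

$$\mathbb E\min_{p\in S}\sum_{k=1}^n\ell_{Q_k}(p)\le n(V^{\rm or}+\varepsilon). \tag{10}$$

**3. Each new block lowers the potential.** We choose coin instances $Q_1,Q_2,\dots$ in turn, with independent streams. Given the first $n\ge0$, put

$$u_n(p)=\mathbb E\exp\Big(-\varepsilon\sum_{k=1}^n\ell_{Q_k}(p)\Big),\qquad Z_n=\sum_{p\in S}u_n(p).$$

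These numbers are not random, so $\pi_n=u_n/Z_n$ is a randomized plan. Since $v<V^{\rm mix}$, some instance $Q_{n+1}$ satisfies $\sum_p\pi_n(p)R_{Q_{n+1}}(p)\ge v$. By Lemma 1(a) we may take it to be a coin instance. Independence and the bound $e^{-x}\le1-x+x^2$ for $x\ge0$ give

$$\frac{Z_{n+1}}{Z_n}=\sum_{p\in S}\pi_n(p)\,\mathbb E\,e^{-\varepsilon\ell_{Q_{n+1}}(p)}\le1-\varepsilon v+\varepsilon^2M^2\le e^{-\varepsilon(v-\varepsilon M^2)}. \tag{11}$$

Now use (10) with Jensen's inequality, bound the largest term of a sum by the sum, and iterate (11) from $Z_0=|S|$:

$$e^{-\varepsilon n(V^{\rm or}+\varepsilon)}\le\mathbb E\exp\Big(-\varepsilon\min_{p\in S}\sum_{k=1}^n\ell_{Q_k}(p)\Big)\le Z_n\le|S|\,e^{-\varepsilon n(v-\varepsilon M^2)}.$$

The set $S$ does not depend on $n$, so letting $n\to\infty$ gives $v-\varepsilon M^2\le V^{\rm or}+\varepsilon$. Finally let $\varepsilon\downarrow0$ and $v\uparrow V^{\rm mix}$. □

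*Proof of Theorems 1 and 2.* Proposition 1 and (3) give $V^{\rm or}=V^{\rm pred}=V^{\rm mix}\le V^{\rm det}$. If $(\bar w,\bar B)$ is the mean of a randomized plan $\pi$, then Lemma 1(b) gives

$$\mathfrak R(\bar w,\bar B)\le\sup_Q\int R_Q\,d\pi .$$

In Theorem 1 the mean is itself a plan, so $V^{\rm det}\le V^{\rm mix}$. In Theorem 2 it lies in $\Delta_T\times\mathcal B_C$, so $V^{\rm rel}\le V^{\rm mix}$. The minima of $\mathfrak R$ are attained because a supremum of continuous functions is lower semicontinuous and the domains are compact. □

### 3.4 A strict gain from randomization

The last inequality in (8) can be strict. Shen & Li show this for a three-step example using interval arithmetic. Appendix B verifies the following example by hand.

**Proposition 2** (A two-step separation)**.** *Let $T=2$, $\gamma=(1,1)$, $L=\sigma=1$, $D=4$, $\bar\Delta=\infty$, $q=3$ and $C=5$. Then $V^{\rm det}-V^{\rm mix}\ge1/240$.*

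## 4 THE ADDITIONAL-RISK LAW FOR INVERSE-ROOT RATES

Keep the setting of Theorem 2. If all rates are at most $1/L$, then $a_\lambda(w)\ge P_{0,T}(\lambda)\ge0$, with equality in the first bound for the last iterate. Without noise, all values in (8) therefore equal

$$V_0=\frac{D^2}2\max_{0\le\lambda\le L}\lambda P_{0,T}(\lambda)^2 .$$

**Theorem 3** (Additional risk; Shen & Li, 2026, Theorem 3)**.** *Let $L,D,\sigma,\bar\Delta,c$ be positive and finite, with $c\le1/(2L)$, and let $q>1$ be an integer. Take $\gamma_t=c/\sqrt{t+1}$. Some $a,A,T_0>0$, determined by these six parameters, satisfy*

$$\boxed{a\Psi\le V^{\rm rel}-V_0\le V^{\rm det}-V_0\le A\Psi,}\qquad \Psi=\frac1{\sqrt C\,T^{3/4}}+\frac{\log T}T, \tag{12}$$

*for all $T\ge T_0$ and all integers $C\ge q$. The same bounds hold for $V^{\rm pred}$ and $V^{\rm mix}$, and $V_0=\Theta(T^{-1/2})$. The upper bound is achieved by averaging the last $K=\lceil T^{3/4}/\sqrt C\rceil$ checkpoints uniformly, with a deterministic integer allocation that does not depend on $\bar\Delta$.*

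**Where the proof becomes shorter.** Appendix C keeps the lookback, dyadic blocks and harmonic allocation of Shen & Li, and changes two steps. In the lower bound, the first dyadic block already yields the cap term, so no separate adversary at curvature $L$ is needed. In the upper bound, the coefficients $\lambda b_{\lambda,j}(w)$ sum to at most one. A pointwise estimate then controls their weighted squares and replaces the time-weighted geometric sums.

## 5 DISCUSSION

Proposition 1 uses two properties of the model. Independent instances can be averaged within the class, and each risk function is realized by an instance with uniformly bounded, uniformly Lipschitz losses. The same proof therefore applies when the weights are confined to any nonempty closed subset of the simplex. It also applies when the plan selects its rates from a finite list, since the coin instance in Appendix A does not depend on the rates.

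The Gaussian construction of Shen & Li gives information beyond the three theorems, including multiplicative approximations at explicit dimensions. We do not reprove those refinements, their $9/8$ rounding bound or their numerical comparisons. Our argument also lets the dimension grow, so it does not determine the value of feedback in a fixed dimension.

## GUIDE TO THE PROOFS

**Exact minimax values.** Section 3.3 and Appendix A form the complete proof of Theorems 1 and 2.

**Further results.** Appendix B proves Proposition 2, and Appendix C proves Theorem 3. Neither is used for the minimax equalities.

## A THE FIXED-PLAN CALCULATION

**Proof of Lemma 1.** Write $x_{t,i}$ and $\bar\xi_{j,i}$ for coordinates along $e_i$. Solving (2) gives

$$\sum_tw_tx_{t,i}=a_{\lambda_i}(w)\,x_{0,i}-\sum_{j<T}b_{\lambda_i,j}(w)\,\bar\xi_{j,i}.$$

The $\bar\xi_{j,i}$ are centered, have variances $s_i/B_j$, and are independent of each other and of $x_0$. Square, take expectations, multiply by $\lambda_i/2$ and sum over $i$ to obtain (4).

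(a) Membership in $\mathcal Q$ says that $\lambda_i\in[0,L]$, $\sum_id_i\le D^2$ and $\sum_is_i\le\sigma^2$. Condition (1) adds that $s_i=0$ when $\lambda_i=0$, and that $\sum_{\lambda_i>0}s_i/(2\lambda_i)\le\bar\Delta$. Membership and risk thus depend only on the list of triples $(\lambda_i,d_i,s_i)$. Every admissible finite list is realized by the coin instance

$$H=\operatorname{diag}(\lambda_i),\qquad x_0=(\sqrt{d_i})_i,\qquad \xi=\pm(\sqrt{s_i})_i .$$

(b) The functions $a_\lambda$ and $b_{\lambda,j}$ are linear in $w$. For $y>0$, the continuous function $b^2/y=\max_z(2zb-z^2y)$ is jointly convex in $(b,y)$. Now apply (4).

(c) The initialization and the noise can be placed on different coordinates, so the two parts of (4) can be maximized separately. The first gives $D^2\max_\lambda\varphi_\lambda$. Without a finite $\bar\Delta$, the second gives $\sigma^2\max_\lambda\psi_\lambda$; the kernel condition costs nothing because $\psi_0=0$.

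For finite $\bar\Delta$, substituting $s_i=2\lambda_i\nu_i$ gives the supremum (6) over finitely supported measures $\nu=\sum_i\nu_i\delta_{\lambda_i}$. General measures give no more. Indeed, rounding $\lambda$ down to a multiple of $L/k$ preserves both constraints, and the integral converges as $k\to\infty$ by uniform continuity. □

## B THE TWO-STEP SEPARATION

**Proof of Proposition 2.** Here $V_0=8\max_\lambda\lambda(1-\lambda)^4=0.65536$, attained at $\lambda=1/5$. For the last iterate,

$$\psi_\lambda=\frac\lambda2\Big[\frac{(1-\lambda)^2}{B_0}+\frac1{B_1}\Big].$$

**A randomized plan.** Return the last iterate, using $B=(1,5)$ with probability $2/3$ and $B=(2,4)$ otherwise. Since $\lambda(1-\lambda)\le1/4$, the mean of $\psi_\lambda$ is

$$\frac5{12}\lambda(1-\lambda)^2+\frac{13}{120}\lambda\le\frac5{48}(1-\lambda)+\frac{13}{120}\lambda\le\frac{13}{120}.$$

By (4), $V^{\rm mix}\le V_0+13/120$.

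**Every deterministic plan.** For the last iterate, $\max_\lambda\psi_\lambda\ge9/80$ under every allocation. Take $\lambda=1/2$ for $B=(1,5)$, and $\lambda=1$ for the remaining allocations, which have $B_1\le4$.

For general weights put $\delta=1-w_2$. All products $P_{s,t}$ are nonnegative, so each $b_{\lambda,j}(w)$ is at least $1-\delta$ times its last-iterate value. Also $a_{1/5}(w)\ge(4/5)^2(1+\delta/4)$. Hence

$$\mathfrak R(w,B)\ge V_0\Big(1+\frac\delta2\Big)+\frac9{80}(1-2\delta)\ge V_0+\frac9{80},$$

because $V_0/2>9/40$. The difference between the two bounds is $9/80-13/120=1/240$. □

## C PROOF OF THE ADDITIONAL-RISK LAW

We prove Theorem 3. Throughout, $T$ is large and $\lambda\in[0,L]$. The threshold for $T$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L,D,\sigma,\bar\Delta,c,q$. By Theorem 2, it suffices to bound $E=\mathfrak R(w,B)-V_0$ from below on $\Delta_T\times\mathcal B_C$, and from above for one integer plan.

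### C.1 The baseline and the noise coefficients

Put $g=c/\sqrt T$. Then $\gamma_k\ge g$ for all $k<T$, $\gamma_k\le2g$ for $k\ge T/2$, and $\sum_{k<T}\gamma_k\le2c\sqrt T$. Since $\lambda\gamma_k\le1/2$,

$$e^{-2\lambda\gamma_k}\le1-\lambda\gamma_k\le e^{-\lambda\gamma_k}. \tag{C.1}$$

Thus $\lambda P_{0,T}(\lambda)^2\le\lambda e^{-2c\lambda\sqrt T}\lesssim T^{-1/2}$, while $P_{0,T}(L/\sqrt T)^2\ge e^{-8cL}\ge e^{-4}$. This proves $V_0\asymp T^{-1/2}$.

Write $E=\mathcal I+\mathcal N$, where $\mathcal I=D^2\max_\lambda\varphi_\lambda(w)-V_0\ge0$. Let $\beta_j=\lambda b_{\lambda,j}(w)\ge0$. The identity $\lambda\gamma_jP_{j+1,t}=P_{j+1,t}-P_{j,t}$ telescopes to give

$$\sum_j\beta_j=1-a_\lambda(w)\le1. \tag{C.2}$$

In (6), every feasible measure has mass at most $\bar\Delta$, and an atom of mass $\min\{\bar\Delta,\sigma^2/(2L)\}$ is feasible at every $\lambda$. Therefore

$$\mathcal N\asymp\max_\lambda\sum_j\frac{\beta_j^2}{B_j}. \tag{C.3}$$

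### C.2 One block estimate gives both lower bounds

**1. Early checkpoints raise the initialization term.** Let $m=\sum_tw_t(T-t)$, and let $\lambda_*$ attain $V_0$. Since $P_{0,T}\le1$, we have $\lambda_*\ge2V_0/D^2\gtrsim T^{-1/2}$. Moreover,

$$\frac{P_{0,t}(\lambda_*)}{P_{0,T}(\lambda_*)}\ge(1+\lambda_*g)^{T-t}\ge1+\lambda_*g(T-t).$$

Averaging with the weights $w_t$ and squaring gives

$$E\ge\mathcal I\ge2V_0\lambda_*gm\gtrsim m/T^{3/2}. \tag{C.4}$$

If $m>T^{3/4}$, then $E\gtrsim T^{-3/4}\gtrsim\Psi$ and we are done. Otherwise put $s_0=\lceil2m+\sqrt T\rceil\le4T^{3/4}$.

**2. Every block needs order $1/E$ samples.** For an integer $s\in[s_0,T/4]$, take

$$I_s=\{T-2s,\dots,T-s-1\},\qquad \lambda=L\sqrt T/s\le L .$$

By Markov's inequality, the states $t\ge T-s$ carry weight at least $1/2$. For such $t$ and $j\in I_s$, the product $P_{j+1,t}(\lambda)$ has at most $2s$ factors, all with index at least $T/2$. By (C.1) it is at least $e^{-8\lambda gs}=e^{-8cL}\ge e^{-4}$. Hence $\beta_j\ge\lambda g/(2e^4)\gtrsim1/s$ on $I_s$. Now (C.3) and Cauchy–Schwarz give

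$$E\gtrsim\frac1{s^2}\sum_{j\in I_s}\frac1{B_j}\ge\Big(\sum_{j\in I_s}B_j\Big)^{-1}. \tag{C.5}$$

**3. The sample budget and the cap.** The blocks with $s=s_0,2s_0,4s_0,\dots\le T/4$ are disjoint, and their number is $\gtrsim\log T$. They share at most $qT$ samples. Applying (C.5) to the block with the fewest gives $E\gtrsim(\log T)/T$.

The first block has at most $Cs_0$ samples, so $E\gtrsim1/(Cs_0)$. By (C.4) and the logarithmic bound, we also have $E\gtrsim m/T^{3/2}+1/T\gtrsim s_0/T^{3/2}$. Multiplying these two estimates gives $E^2\gtrsim1/(CT^{3/2})$. Thus $E\gtrsim\Psi$.

### C.3 One pointwise estimate gives the upper bound

**1. The plan.** Let $w$ be uniform on the last $K=\lceil T^{3/4}/\sqrt C\rceil\le T/2$ states. Put $h=\sum_{k=1}^T1/k$ and $\tau_j=T-j+K$. The integers $\min\{C,\lceil T/(h\tau_j)\rceil\}$ lie in $[1,C]$, and their sum is at most $2T\le qT$ because $\sum_j1/\tau_j\le h$. Increase them within the cap until they sum to $qT$, which is possible since $C\ge q$. The resulting allocation does not depend on $\bar\Delta$ and satisfies

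$$\frac1{\tau_jB_j}\le\frac1{CK}+\frac hT. \tag{C.6}$$

**2. The initialization term.** We have $a_\lambda(w)\le P_{0,T-K}$ and $1-P_{T-K,T}^2\le2\lambda\sum_{k=T-K}^{T-1}\gamma_k\le4\lambda gK$. Since $T-K\ge T/2$,

$$\lambda\big(a_\lambda(w)^2-P_{0,T}^2\big)\le\lambda P_{0,T-K}^2\big(1-P_{T-K,T}^2\big)\le4gK\lambda^2e^{-c\lambda\sqrt T}\lesssim K/T^{3/2}.$$

The bound is uniform in $\lambda$, so $\mathcal I\lesssim K/T^{3/2}$.

**3. The noise term.** The sequence $y_k=\lambda g(1-\lambda g)^{k-1}$, $k\ge1$, is nonincreasing with sum at most one. In particular $y_k\le1/k$. We claim that

$$\beta_j\le\frac{\gamma_j}g\sum_{t>j}w_ty_{t-j}\le\frac{3\gamma_j}{g\tau_j}. \tag{C.7}$$

The first inequality follows from $\gamma_k\ge g$. For the second, suppose first that $T-j\le2K$. Then $w_t\le1/K$ bounds the sum by $1/K\le3/\tau_j$. Otherwise every averaged state has $t-j>T-j-K\ge\tau_j/3$, so $y_{t-j}\le3/\tau_j$.

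For $j<T/2$, (C.7) gives $\beta_j^2\le36/((j+1)T)$. For $j\ge T/2$, it gives $\beta_j\le6/\tau_j$. Use $B_j\ge1$ on the first range, and (C.2) with (C.6) on the second:

$$\sum_j\frac{\beta_j^2}{B_j}\le\frac{36h}T+\max_{j\ge T/2}\frac{\beta_j}{B_j}\le\frac6{CK}+\frac{42h}T .$$

By (C.3), the bound $h\le1+\log T$ and the choice of $K$,

$$E\lesssim\frac K{T^{3/2}}+\frac1{CK}+\frac{\log T}T\lesssim\Psi .$$

This completes the proof of Theorem 3. □
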